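# THE POSSIBLE TANGENT CONES OF IRREGULAR CONSTRAINTS WITH GIVEN SECOND-ORDER DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tangent cone to the solution set of $F(x)\in K$, with $K$ closed and convex, when no constraint qualification is assumed. For $C^2$ mappings between finite-dimensional spaces, we determine all cones that can occur when the value and first two derivatives of $F$ at the point are prescribed. They are exactly the closed cones between two cones $L$ and $H$. The cone $H$ comes from a quadratic model. The cone $L$ is described by the stable zeros of $r$ quadratic equations, where $r$ is the corank of the equality part of the constraints. We evaluate $L$ for $r\le2$, which covers every $K$ with nonempty interior, and for any $r$ under an index condition. In normed spaces, for $K$ with nonempty relative interior and finite codimension, we obtain a tangency criterion and a multiplier rule under a condition strictly weaker than 2-regularity. When $K$ has nonempty interior and the domain is a separable Hilbert space, the classification extends to derivatives of any order.

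**Key words.** tangent cone, 2-regularity, quadratic mapping, stable zero, optimality conditions

**AMS subject classifications.** 90C30, 90C46, 49J53, 47J07

## 1. Introduction.

Let $X$ and $Y$ be real normed spaces, let $K\subset Y$ be closed and convex, and for $F:X\to Y$ put

$$D=\{x\in X\mid F(x)\in K\}.\tag{1.1}$$

The *tangent cone* to $D$ at $\bar x\in D$ is the closed cone

$$T_D(\bar x)=\{h\in X\mid \operatorname{dist}(\bar x+th,D)=o(t)\text{ as }t\to0+\}.\tag{1.2}$$

Let $R=\operatorname{cone}(K-F(\bar x))$. For smooth mappings between Banach spaces, Robinson's condition $\operatorname{Im}F'(\bar x)-R=Y$ [15] ensures that $h$ is tangent exactly when $F'(\bar x)h\in\operatorname{cl}R$.

Izmailov and Solodov [13, Theorem 2.2] treated the irregular case, for $F$ twice differentiable at $\bar x$ and a cone $K$ with nonempty interior. They showed that every tangent vector satisfies

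$$F'(\bar x)h\in\operatorname{cl}R,\qquad F''(\bar x)[h]^2\in\operatorname{cl}(R+\operatorname{Im}F'(\bar x)).\tag{1.3}$$

Conversely, (1.3) implies tangency if, in addition, $F'(\bar x)h\in R$ and

$$\exists\,\bar h\in X:\quad F'(\bar x)\bar h\in R,\quad F''(\bar x)[h,\bar h]\in\operatorname{int}R+\operatorname{Im}F'(\bar x).\tag{1.4}$$

Arutyunov, Avakov, and Izmailov [2] extended this 2-regularity theory to arbitrary closed convex sets. These results give no answer at directions where 2-regularity fails.

Our first goal is to find everything that $F(\bar x)$, $F'(\bar x)$, and $F''(\bar x)$ say about the tangent cone. Theorem 2.2 does this for $C^2$ mappings in finite dimensions and any closed convex $K$. It provides cones $L\subset H$, computed from these data, such that the possible tangent cones are precisely the closed cones between $L$ and $H$. Thus $h\in H$ is the strongest necessary condition for tangency in terms of these data, and $h\in L$ is the weakest sufficient one. Theorem 2.3 evaluates $L$ when the equality constraints have corank at most two or satisfy an index condition.

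Our second goal is a regularity condition that takes the curvature of $K$ into account. It applies in normed spaces, provided that $K$ has nonempty interior relative to a closed affine subspace of finite codimension. It gives tangency (Theorem 2.5) and primal-dual optimality conditions (Theorem 3.2) for

$$\min\{f(x)\mid x\in D\}.\tag{1.5}$$

Section 4 discusses earlier work. It includes examples in which no direction is 2-regular and yet the tangent cone is determined. Section 5 treats higher-order data when $\operatorname{int}K\ne\emptyset$.

We write $B(x,\delta)$ for an open ball, $\operatorname{ri}$ for the relative interior, $\operatorname{lin}$ for the linear hull, and $R^*$ for the positive dual cone. Finite-dimensional spaces are Euclidean, and convergence of sets is that of Painlevé–Kuratowski. The norm $\|\eta\|_{C^2}$ is the supremum of $\|\eta\|$, $\|\eta'\|$, and $\|\eta''\|$ over the whole space. Auxiliary facts are placed in the appendix.

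## 2. Tangent cone description.

After translations, we assume from now on that $\bar x=0$ and $F(0)=0\in K$. Put

$$A=F'(0),\qquad Q(u)=\tfrac12F''(0)[u]^2,\qquad P=A+Q.$$

Let $\mathcal F$ be the class of mappings $G$ that are $C^2$ near $0$ and have second-order Taylor polynomial $P$. Write $D_G=G^{-1}(K)$ and $T_G=T_{D_G}(0)$. For $t>0$ define

$$S_t=\{(u,z)\in X\times Y\mid tAu+t^2z\in K\},\qquad G_t(u)=t^{-2}(G(tu)-tAu).$$

The sets $S_t$ are closed and convex and contain the origin, and

$$tu\in D_G\iff(u,G_t(u))\in S_t.\tag{2.1}$$

For $G\in\mathcal F$, we have $G_t\to Q$ in $C^2$ on bounded sets as $t\to0+$. Let

$$S_*=\{w\mid \operatorname{dist}(w,S_t)\to0\text{ as }t\to0+\},\qquad H=\{h\mid(h,Q(h))\in S_*\}.\tag{2.2}$$

The closed convex set $S_*$ is the graph of an inner version of Penot's compound tangent set [14].

Suppose now that $X$ and $Y$ are finite-dimensional. Let $\mathcal S$ be the family of all limits of convergent sequences $S_{t_k}$ with $t_k\to0+$. For semialgebraic $K$ we simply have $\mathcal S=\{S_*\}$ (Lemma A.1). Lemma A.2 gives a formula for $S_*$ that covers polyhedral, second-order cone, and semidefinite constraints. Define

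$$Y_0=\operatorname{lin}K+\operatorname{Im}A,\qquad r=\operatorname{codim}Y_0,$$

and split $Q=Q_0+q$, where $Q_0$ takes values in $Y_0$ and $q$ in $Y_0^\perp$. If $K=K_1\times\{0\}$ with $\operatorname{int}K_1\neq\emptyset$, and $F=(F_1,F_2)$, then $r$ is the corank of $F_2'(0)$. In particular, $r=0$ in the setting of [13].

By Lemma A.1, each $S\in\mathcal S$ has linear hull of the form $X_S\times Y_0$. Let $q_S$ be the restriction of $q$ to $X_S$, and put

$$\Omega_S=\{u\in X_S\mid(u,Q_0(u))\in\operatorname{ri}S\}.$$

This set is open in $X_S$.

**DEFINITION 2.1.** *An open set $U\subset X_S$* holds a stable zero *if there are a compact set $Z\subset U$ and $\varepsilon>0$ such that $q_S+\eta$ vanishes somewhere in $Z$ for every $C^2$ mapping $\eta:X_S\to Y_0^\perp$ with $\|\eta\|_{C^2}<\varepsilon$. We put*

$$L_S=\{h\in X\mid \Omega_S\cap B(h,\delta)\text{ holds a stable zero for all }\delta>0\},\qquad L=\{0\}\cup\bigcap_{S\in\mathcal S}L_S.$$

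*Remark* 2.1. If $r=0$, every nonempty open set holds a stable zero, so $L_S=\operatorname{cl}\Omega_S$. In general, for $s>0$ the scaling $(u,z)\mapsto(su,s^2z)$ maps $S_t$ onto $S_{t/s}$. It therefore preserves $S_*$ and permutes $\mathcal S$. It follows that $H$ and $L$ are closed cones.

Our main result is the following.

**THEOREM 2.2.** *Let $X$ and $Y$ be finite-dimensional, and let $K$ be any closed convex set containing $0$.*

1. *Every $G\in\mathcal F$ satisfies $L\subset T_G\subset H$.*
2. *For every closed cone $C$ with $L\subset C\subset H$, there is $G\in\mathcal F$ with $T_G=C$.*

*In particular, the second-order data determine the tangent cone if and only if $L=H$.*

*Proof. Step* 1: *the upper bound.* If $h\in T_G$, there are $u_t\to h$ with $tu_t\in D_G$. Since $G_t(u_t)\to Q(h)$, relation (2.1) gives $h\in H$.

*Step* 2: *the lower bound.* Every sequence $t_k\to0+$ has a subsequence along which $S_{t_k}$ converges. Hence it suffices to prove that

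$$S_{t_k}\to S,\ \ h\in L_S\quad\Longrightarrow\quad\operatorname{dist}(t_kh,D_G)=o(t_k).\tag{2.3}$$

Fix $\delta>0$, and take $Z\subset\Omega_S\cap B(h,\delta)$ and $\varepsilon$ as in Definition 2.1. Let $E=X_S\times Y_0$. Choose a compact set $N\subset\operatorname{ri}S$ that is a neighborhood in $E$ of the graph of $Q_0$ over $Z$.

We first map $N$ smoothly into $S_{t_k}$. Cover $N$ by the interiors in $E$ of finitely many simplices $\Delta_i\subset S$. Take smooth functions $\chi_i\ge0$, supported in these interiors, whose sum is $1$ on $N$. Let $\sigma_{k,i}:E\to X\times Y_0$ be the affine mapping that sends each vertex of $\Delta_i$ to its nearest point in $S_{t_k}$. Put

$$(\xi_k(w),\zeta_k(w))=w+\sum_i\chi_i(w)(\sigma_{k,i}(w)-w),\qquad w\in E.$$

The sum tends to zero in $C^2$. By convexity of $S_{t_k}$, the mapping $(\xi_k,\zeta_k)$ takes $N$ into $S_{t_k}$.

Define $\rho_k$ by

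$$G_{t_k}(\xi_k(u,z))-\zeta_k(u,z)=Q(u)-z+\rho_k(u,z).\tag{2.4}$$

Then $\rho_k\to0$ in $C^2$ on bounded sets. Multiply $\rho_k$ by a fixed smooth function with compact support that equals $1$ on $N$. Now $\|\rho_k\|_{C^2}\to0$, and (2.4) still holds on $N$. Let $\rho_k^0$ and $\rho_k^1$ be the components of $\rho_k$ in $Y_0$ and $Y_0^\perp$.

For large $k$, the equation $z=Q_0(u)+\rho_k^0(u,z)$ has a unique solution $z_k(u)$ by the contraction principle, and $z_k-Q_0\to0$ uniformly. By the implicit function theorem, $z_k$ is $C^2$, and its first two derivatives are bounded on bounded sets uniformly in $k$. Therefore $\eta_k(u)=\rho_k^1(u,z_k(u))$ satisfies $\|\eta_k\|_{C^2}\to0$.

Consequently, for large $k$ there is $u_k\in Z$ with $q(u_k)+\eta_k(u_k)=0$. The point $w_k=(u_k,z_k(u_k))$ lies in $N$ for large $k$, and both sides of (2.4) vanish there. By (2.1), $t_k\xi_k(w_k)\in D_G$. Since $\|\xi_k(w_k)-h\|\le\delta+o(1)$ and $\delta$ is arbitrary, (2.3) follows.

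*Step* 3: *removing a direction.* Let $S\in\mathcal S$ and $h\notin L_S$. Choose $\delta_0>0$ such that $U=\Omega_S\cap B(h,\delta_0)$ holds no stable zero, and let $0<\delta<\delta_0$. We claim that there are $C^2$ mappings $\tilde Q$, arbitrarily close to $Q$ in $C^2$ on any given bounded set, each of which satisfies

$$(u,\tilde Q(u))\notin S_t\quad\forall\,u\in B(h,\delta)\tag{2.5}$$

for a sequence of values of $t$ tending to zero.

Fix $(c,d)\in\operatorname{ri}S$ and a point $e$ interior to the cone $R+\operatorname{Im}A$ relative to $Y_0$. For $\varepsilon>0$ consider the compact subset of $X_S$ given by

$$Z_\varepsilon=\{u\in\operatorname{cl}B(h,\delta)\mid(u,Q_0(u)-\varepsilon e)\in S\}.$$

For $0<s<1$ let $J(u)=(1-s)u+sc$. Uniformly in $u\in Z_\varepsilon$,

$$(J(u),Q_0(J(u)))=\big[(1-s)(u,Q_0(u)-\varepsilon e)+s(c,d)\big]+(0,\varepsilon e+O(s)),$$

where the $O(s)$ term lies in $Y_0$. The bracket belongs to $\operatorname{ri}S$. For small $s$, the last summand is a recession direction of $S$ by Lemma A.1. Thus $J(Z_\varepsilon)$ is a compact subset of $U$ for small $s$.

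By the choice of $U$, there is $\eta$ of arbitrarily small $C^2$ norm such that $q+\eta$ has no zero in $J(Z_\varepsilon)$. Extend $\eta$ to $X$ by composing it with the orthogonal projection onto $X_S$, and put

$$\tilde Q(u)=Q_0(u)-\varepsilon e+(q+\eta)(J(u)).$$

Suppose that $\|u-h\|\le\delta$ and $(u,\tilde Q(u))\in S$. Then $\tilde Q(u)\in Y_0$, so $(q+\eta)(J(u))=0$ and $u\in Z_\varepsilon$, a contradiction. The graph of $\tilde Q$ over the closed ball is therefore a compact set disjoint from $S$. If $S_{t_k}\to S$, it is also disjoint from $S_{t_k}$ for large $k$. Choosing $\varepsilon$, $s$, and $\eta$ small, in this order, proves the claim.

*Step* 4: *realizing $H$.* By compactness, $\operatorname{dist}((h,Q(h)),S_t)\to0$ uniformly over unit vectors $h\in H$. Hence there are $t_0\in(0,1]$ and a nondecreasing function $\gamma:(0,t_0]\to(0,1/4]$, with $\gamma(0+)=0$, having the following property. For each $x\in H$ with $0<t=\|x\|\le t_0$, there are $x'$ and $v$ such that

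$$P(x')+v\in K,\qquad\|x'-x\|\le\gamma(t)^3t,\qquad\|v\|\le\gamma(t)^3t^2.$$

Indeed, let $(u,z)$ be the point of $S_t$ nearest to $(x/t,Q(x/t))$, and take $x'=tu$ and $v=t^2(z-Q(u))$.

Among the balls $B(x,\gamma(\|x\|)\|x\|)$ centered at such points, choose a maximal disjoint family $B(x_i,\varrho_i)$. Let $x_i'$ and $v_i$ be the associated elements. Only finitely many centers lie outside any neighborhood of $0$. Let $\chi$ be smooth, supported in $B(0,1)$, and equal to $1$ on $B(0,1/2)$. Put

$$G^0(x)=P(x)+\sum_i\chi\big((x-x_i)/\varrho_i\big)v_i.$$

The summands have disjoint supports, vanish near $0$, and have $C^2$ norms $O(\gamma(\|x_i\|))$. So the series converges in $C^2$, and $G^0\in\mathcal F$. Moreover, $x_i'\in D_{G^0}$ for all $i$.

By maximality, for each $x$ as above the ball $B(x,\gamma(\|x\|)\|x\|)$ meets some $B(x_i,\varrho_i)$. Then $\|x_i\|\le2\|x\|$ and, for small $x$, $\|x-x_i'\|\le4\gamma(2\|x\|)\|x\|$. Thus, with $\sup\emptyset=0$,

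$$\nu(t):=\sup\{\operatorname{dist}(x,D_{G^0})/\|x\|\mid x\in H,\ 0<\|x\|\le t\}\to0.\tag{2.6}$$

In particular, $T_{G^0}=H$.

*Step* 5: *realizing $C$.* If $C=X$, take $G=G^0$. Otherwise, each unit vector $h\notin C$ lies outside some $L_S$. Step 3 applies to it with a radius $\delta<1/4$ so small that $B(h,3\delta)\cap C=\emptyset$. Countably many of the balls $B(h,\delta)$ cover all unit vectors outside $C$. Arrange them in a sequence $B(h_j,\delta_j)$, $j\ge1$, in which each occurs infinitely often. Let $\psi_j$ be smooth, supported in $B(h_j,2\delta_j)$, and equal to $1$ on $B(h_j,\delta_j)$.

Inductively choose $\tilde Q_j$ and then $t_j$ so that (2.5) holds on the $j$th ball and

$$t_j<t_{j-1}/4,\qquad\nu(4t_j)<\delta_j/4,\qquad\|\theta_j\|_{C^2}\le2^{-j},\quad\text{where }\theta_j=\psi_j\,(\tilde Q_j-G^0_{t_j}).$$

This is possible by Step 3, because $G^0_t\to Q$. Then

$$G(x)=G^0(x)+\sum_jt_j^2\,\theta_j(x/t_j)$$

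belongs to $\mathcal F$. The summands are supported in the disjoint balls $V_j=t_jB(h_j,2\delta_j)$.

On $B(h_j,\delta_j)$ we have $G_{t_j}=\tilde Q_j$. By (2.1) and (2.5), $D_G$ misses $t_jB(h_j,\delta_j)$. Since each ball occurs infinitely often, $T_G\subset C$.

Conversely, let $x\in C$ with $0<\|x\|\le4t_1$, and let $x'$ be a nearest point of $D_{G^0}$ to $x$. If $\|x\|\le4t_j$, then $\operatorname{dist}(x',C)<\delta_jt_j$. If $\|x\|>4t_j$, then $\|x'\|>2t_j$. In either case $x'\notin V_j$. Hence $G(x')=G^0(x')\in K$, and (2.6) gives $C\subset T_G$. □

We next evaluate $L_S$. A mapping is *open at $u$* if it takes each neighborhood of $u$ onto a neighborhood of the image of $u$. The *rank* of a zero $u$ of $q_S$ is the rank of $q_S'(u)$.

**THEOREM 2.3.** *In the setting of Theorem 2.2, let $S\in\mathcal S$ and put*

$$H_S^\circ=\{u\mid(u,Q(u))\in\operatorname{ri}S\}=\{u\in\Omega_S\mid q(u)=0\}.$$

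1. *If every form $\langle\lambda,q_S(\cdot)\rangle$, $\lambda\in Y_0^\perp\setminus\{0\}$, has at least $r$ negative eigenvalues, then $L_S=\operatorname{cl}H_S^\circ$.*
2. *If $r\le2$, then*
$$L_S=\operatorname{cl}\{u\in H_S^\circ\mid q_S\text{ is open at }u\}.\tag{2.7}$$
*This set is empty unless $q_S$ is onto. If $q_S$ is onto, it is open at a zero $u$ except in the following case: $r=2$, $u$ has rank one, and $u$ is a local extremum, not necessarily strict, of $q_2$ on $\{q_1=0\}$. Here $q_S=(q_1,q_2)$ in orthonormal coordinates with $q_2'(u)=0$.*

*Proof.* We work in $X_S$ and write $q$ for $q_S$. Call a zero *locally stable* if all its open neighborhoods hold a stable zero. Zeros of rank $r$ are locally stable by the inverse function theorem. Constant perturbations show that $q$ is open at every locally stable zero.

For statement 1, it suffices to show that every zero $u$ is a limit of zeros of rank $r$. Let $u$ have rank $r-c$, with $c\ge1$. Split $q=(q_a,q_b)$ along $\operatorname{Im}q'(u)$ and its orthogonal complement. The subspace $\ker q'(u)$ has codimension $r-c$. Hence each nontrivial combination of the $c$ components of $q_b$ has at least $c$ negative eigenvalues on it. By Lemma A.3, the mapping

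$$v\mapsto\big(q_a'(u)v+sq_a(v),\ q_b(v)\big)$$

has a zero of rank $r$ when $s=0$. It therefore has a nearby zero $v_s$ of rank $r$ for small $s$. For $s\neq0$ this mapping equals $(s^{-1}q_a(u+sv),s^{-2}q_b(u+sv))$. Thus $u+sv_s$ are the required zeros.

We turn to statement 2. If $q$ is not onto, its image is a cone that misses a ray. Arbitrarily small constant perturbations then remove all zeros, and both sides of (2.7) are empty. Assume from now on that $q$ is onto and, in view of Remark 2.1, that $r\ge1$.

*Zeros of rank zero.* At such a zero $u$ we have $q(u+v)=q(v)$. If $q$ has any zero $v$ of rank $r$, the points $u+sv$, $s\ne0$, show that $u$ is locally stable. Such a $v$ exists when $r=1$, because $q$ is indefinite.

It also exists when $r=2$ and there is a zero $w$ of rank one. Indeed, choose coordinates with $q_2'(w)=0$, and let $\ell=q_1'(w)\ne0$. The form $q_2$ is indefinite, and diagonalization shows that its zeros with nonzero gradient span the space. Choose such a zero $v$ with $\ell(v)\neq0$, and put $v'=v-(q_1(v)/\ell(v))w$. Then $q(v')=0$. The functional $q_2'(v')=q_2'(v)\ne0$ annihilates $w$, whereas $q_1'(v')w=\ell(v)\ne0$. So $v'$ has rank two.

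In the remaining case, $r=2$ and all zeros have rank zero, so they form a subspace. On a complement of this subspace, $q$ is onto and vanishes only at $0$. By Lemma A.4, the complement is a plane. On its unit circle, $q$ has the form $a+b\cos2\phi+c\sin2\phi$. This curve avoids $0$ and meets every ray, so it is an ellipse surrounding $0$, traversed twice. The degree is $\pm2$, and $u$ is again locally stable.

*Zeros of rank one, with $r=2$.* Choose coordinates with $q_2'(u)=0$. Near $u$, the set $M=\{q_1=0\}$ is a hypersurface. If $u$ is a local extremum of $q_2$ on $M$, then $q$ is not open at $u$. Call such a zero *extremal*.

Otherwise, take local coordinates $(q_1,v)$ on an arbitrarily small neighborhood of $u$, and points $v^\pm$ with $\pm q_2(0,v^\pm)>0$. On a thin rectangle $[-a,a]\times[v^-,v^+]$, each of $q_1,q_2$ has strictly opposite signs on its own pair of opposite sides. These signs survive small perturbations. By the Poincaré–Miranda theorem, $u$ is locally stable.

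Thus every zero is either extremal or locally stable. To finish the proof of (2.7), let $U$ be an open set all of whose zeros are extremal, and let $Z\subset U$ be compact. We must remove the zeros in $Z$ by an arbitrarily small perturbation. We may assume that there are some, so that $r=2$.

Suppose first that $q_2$ vanishes identically on $M$ near some zero in $U$. Then $q_1$ and $q_2$ vanish on a common hypersurface, so they have a common factor. They are not proportional, because $q$ is onto. Hence $q=\ell\cdot(\ell_1,\ell_2)$ with linear forms $\ell,\ell_1,\ell_2$, the last two independent. Common zeros of $\ell_1,\ell_2$ are zeros of $q$ of rank zero or two, so none lies in $U$. Therefore, for $\varepsilon>0$,

$$\|q+\varepsilon(-\ell_2,\ell_1)\|^2=(\ell^2+\varepsilon^2)(\ell_1^2+\ell_2^2)>0\quad\text{on }U.$$

A fixed cutoff equal to $1$ on $Z$ makes this perturbation small in $C^2$.

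Suppose now that this occurs at no zero in $U$. Each zero $u\in U$ then determines a unit vector $\lambda(u)\perp\operatorname{Im}q'(u)$ such that $\langle\lambda(u),q\rangle\ge0$ on $M$ near $u$. Moreover, $q$ is a positive multiple of $\lambda(u)$ at points arbitrarily close to $u$. Since $\operatorname{dist}(v,M)=O(|q_1(v)|)$ and $q_2'(u)=0$, we have

$$\liminf_{v\to u,\ q(v)\neq0}\frac{\langle\lambda(u),q(v)\rangle}{\|q(v)\|}\ge0.\tag{2.8}$$

If zeros $u_n$ tend to $u$, the only possible cluster points of $\lambda(u_n)$ are $\pm\lambda(u)$. The minus sign would give points $v_n\to u$ with $q(v_n)/\|q(v_n)\|\to-\lambda(u)$, contrary to (2.8). Thus $\lambda$ is continuous.

Choose a smooth mapping $\eta$ with compact support such that $\langle\lambda,\eta\rangle>0$ on $Z\cap q^{-1}(0)$. If $q(v_n)+\varepsilon_n\eta(v_n)=0$ with $v_n\in Z$ and $\varepsilon_n\to0+$, then (2.8) fails at any cluster point of $\{v_n\}$. Hence $q+\varepsilon\eta$ has no zero in $Z$ for small $\varepsilon>0$. □

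Example 4.3 shows that (2.7) fails for $r=3$.

We now return to normed spaces, under the assumption that

$$Y=Y_1\times\mathbb R^m,\qquad K=K_1\times\{0\},\qquad\operatorname{int}K_1\ne\emptyset,\qquad m\ge0.\tag{2.9}$$

If $\dim Y<\infty$, this always holds in suitable coordinates.

**DEFINITION 2.4.** *A direction $h\in H$ is* regular *if $0\in\operatorname{int}\Lambda_h(S_*)$, where*

$$\Lambda_h(u,z)=z-Q(h)-Q'(h)(u-h).$$

**THEOREM 2.5.** *Let $X$ and $Y$ be normed spaces and let (2.9) hold. Let $F$ be continuous near $0$, with $F(x)=Ax+Q(x)+o(\|x\|^2)$ for a continuous linear $A$ and a continuous quadratic $Q$. Then $T_D(0)\subset H$, and every regular direction belongs to $T_D(0)$.*

*Proof.* The first assertion follows as in Step 1 above. Let $h$ be regular and put $\bar w=(h,Q(h))$. Fix $e\in\operatorname{int}K_1$ and a simplex $\Sigma\subset\mathbb R^m$ with vertices $v_0,\dots,v_m$ and $0\in\operatorname{int}\Sigma$. There are $\varepsilon>0$ and $w_j\in S_*$ such that

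$$\Lambda_h(w_j)=-\varepsilon(e,v_j),\qquad j=0,\dots,m.\tag{2.10}$$

For $0<s<1$, choose points of $S_t$ that converge to $\bar w+s(w_j-\bar w)\in S_*$ as $t\to0+$. Let $(u^t,z^t):\Sigma\to S_t$ be the affine mapping that takes these values at the vertices. The identity $Q(u)-z=-\Lambda_h(u,z)+Q(u-h)$ gives

$$F_t(u^t(v))-z^t(v)=s\varepsilon\big(e+\rho_1(v),\ v+\rho_2(v)\big).$$

Here $\rho=(\rho_1,\rho_2)$ is continuous in $v$, and $\limsup_{t\to0+}\max_\Sigma\|\rho\|=O(s)$.

Fix a small $s$. For all small $t$, the mapping $-\rho_2$ takes $\Sigma$ into itself, and so has a fixed point $v$ by Brouwer's theorem. Put $k=tAu^t(v)+t^2z^t(v)\in K$ and $\tau=s\varepsilon t^2$. Since $k$ and $\rho_1(v)$ are small,

$$F(tu^t(v))=(1-\tau)k+\tau\big(k+(e+\rho_1(v),0)\big)\in K.$$

Thus $\limsup_{t\to0+}\operatorname{dist}(th,D)/t=O(s)$. Letting $s\to0$ completes the proof. □

For $r\le1$ and a single limit set, this condition is optimal up to closure.

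**COROLLARY 2.6.** *In the setting of Theorem 2.2, suppose that $\mathcal S=\{S_*\}$ and $r\le1$. Then $L$ is the union of $\{0\}$ and the closure of the set of regular directions.*

*Proof.* By Theorem 2.2, $L=T_G$ for some $G\in\mathcal F$, so Theorem 2.5 gives one inclusion. For the other, let $S=S_*$ and suppose that $L_S\ne\emptyset$. Then $q_S$ is onto, so statement 1 of Theorem 2.3 applies. By its proof, the points $u\in H_S^\circ$ of rank $r$ are dense in $L_S$. At such a point, $(u,Q(u))\in\operatorname{ri}S$, and $(v,z)\mapsto z-Q'(u)v$ maps $X_S\times Y_0$ onto $Y$. Hence $u$ is regular. □

## 3. Optimality conditions.

In this section, $0$ is a local solution of (1.5), and $f$ is Fréchet-differentiable at $0$. Relation (2.3) immediately gives a primal condition.

**THEOREM 3.1.** *If $X$ and $Y$ are finite-dimensional and $F$ is $C^2$ near $0$, then $\langle f'(0),h\rangle\ge0$ for all $h\in\bigcup_{S\in\mathcal S}L_S$.*

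At a regular critical direction we obtain a primal-dual condition in which the objective has multiplier one.

**THEOREM 3.2.** *Under the assumptions of Theorem 2.5, let $h$ be regular and $\langle f'(0),h\rangle=0$. Then there is $y^*\in Y^*$ such that*

$$\langle f'(0),u\rangle+\langle y^*,z-Q(h)-Q'(h)(u-h)\rangle\ge0\qquad\forall\,(u,z)\in S_*.\tag{3.1}$$

*Proof.* Consider the convex set

$$W=\{(\langle f'(0),u\rangle+a,\ \Lambda_h(u,z))\mid(u,z)\in S_*,\ a\ge0\}.$$

By (2.10) and Lemma A.1, it contains $[a_0,\infty)\times(K_1-\varepsilon e)\times(-\varepsilon\Sigma)$ for some $a_0$. So $\operatorname{int}W\ne\emptyset$.

Suppose that $0\in\operatorname{int}W$. After decreasing $\varepsilon$, we can choose the points $w_j=(u_j,z_j)$ in (2.10) with $\langle f'(0),u_j\rangle\le-\varepsilon$. For a fixed small $s$, the feasible points constructed in the proof of Theorem 2.5 then satisfy

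$$f(tu^t(v))\le f(0)-s\varepsilon t+o(t).$$

This contradicts local optimality.

Therefore some nonzero $(y_0,y^*)\in\mathbb R\times Y^*$ is nonnegative on $W$, and necessarily $y_0\ge0$. If $y_0=0$, regularity forces $y^*=0$. Thus we may take $y_0=1$. □

Suppose that $Y$ is finite-dimensional and $K$ is polyhedral. By Lemma A.2, $S_*=A^{-1}(R)\times(R+\operatorname{Im}A)$. Setting $u=h$ in (3.1) gives

$$y^*\in R^*\cap(\operatorname{Im}A)^\perp\cap\{Q(h)\}^\perp.$$

Setting $z=Q(h)$ and applying the Farkas lemma gives

$$f'(0)=A^*y_1^*+(F''(0)[h])^*y^*,\qquad y_1^*\in R^*\cap\{Ah\}^\perp.\tag{3.2}$$

This is the rule of [13, Theorem 3.2]. For curved sets, (3.2) may fail while (3.1) holds; see Example 4.1.

## 4. Comparisons and examples.

We begin with the theory of 2-regularity, which goes back to work on equations such as [4, 18]. Condition (1.4) implies

$$\operatorname{Im}A+Q'(h)A^{-1}(R)-R=Y,\tag{4.1}$$

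and so does the 2-regularity condition of [2], which in our notation reads $0\in\operatorname{int}(\operatorname{Im}A+Q'(h)A^{-1}(K)-K)$. If $h\in H$ satisfies (4.1), Lemma A.1 gives $\Lambda_h(S_*)=Y$, so $h$ is regular.

By the same lemma, (1.3) together with $Ah\in R$ implies $h\in H$. Conversely, every $h\in H$ satisfies (1.3), because $Au+tz\in R$ on $S_t$. Thus Theorem 2.5 contains both parts of [13, Theorem 2.2], in their full generality. For a finitely generated cone with nonempty interior in finite dimensions, every $h\in\Omega_{S_*}$ satisfies (1.4) with $\bar h=h$. In that case Theorem 2.2 shows that the bounds of [13] are optimal after closure, and that every intermediate closed cone occurs.

Gfrerer's metric pseudo-regularity [10] gives higher-order error bounds, and hence sufficient conditions for tangency, for general multifunctions. Definition 2.4 is a pointwise condition in the same spirit. Pseudo-regularity in a direction requires metric regularity at nearby feasible points along that direction, and it fails at all nonzero elements of $H$ in Examples 4.2 and 4.3. Tangent vectors to zero sets at abnormal points are studied in [3], tangent cones of generic normal forms are computed in [12], and recent higher-order covering results appear in [17]. We are not aware of an earlier description of all tangent cones compatible with given derivatives.

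Several of our tools are borrowed. Besides Penot's compound tangent set [14], we use Gfrerer's viewpoint [9] of asking for the best statement that second-order data allow. Stable zeros are classical in topology; see [8] for continuous perturbations. Modifying a mapping on a sequence of shrinking balls is familiar from the theory of sufficient jets [5]. Statement 1 of Theorem 2.3 is the index argument of [1, Chapter 20] applied to $q_S$. The proof of Theorem 2.5 combines the perturbation of $h$ used in [13] with a fixed-point argument of Halkin's type [11].

EXAMPLE 4.1. Let $X=\mathbb R^3$, $Y=\mathbb R^4$, $P(x)=(x_1,x_2,x_3,2x_1^2)$, and

$$K=\{y\mid y_1\ge0,\ y_3\ge(y_1^2+y_2^2)^{3/4},\ y_4\ge|y_3|^{4/3}\}.$$

To obtain a cone, as in [13], one can pass to the closed conic hull of $K\times\{1\}$ and the mapping $(P,1)$.

Here $A^{-1}(R)=\{0\}$ and $\operatorname{Im}A-R\subset\{y\mid y_4\le0\}$. Thus (4.1) fails for every $h$. On the other hand, $K$ is semialgebraic, $r=0$, and

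$$S_*=\{(u,z)\mid u_1\ge0,\ u_3=0,\ z_4\ge u_1^2+u_2^2\}.$$

The inclusion $\subset$ follows from $y_1\ge0$ and $y_4\ge|y_3|^{4/3}\ge y_1^2+y_2^2$. For the reverse inclusion, use the points $(tu_1,tu_2,t^{3/2}(u_1^2+u_2^2)^{3/4},t^2z_4)\in K$. It follows that $\Omega_{S_*}=\{u\mid u_3=0,\ |u_2|<u_1\}$, and so

$$T_G=L=H=\{h\mid h_3=0,\ |h_2|\le h_1\}\qquad\forall\,G\in\mathcal F.$$

Every nonzero $h\in H$ is regular: taking $u=(2h_1,0,0)$ shows that $\Lambda_h(S_*)\supset\mathbb R^3\times[-2h_1^2,\infty)$.

The function $f(x)=x_1-x_2$ attains its minimum over $D_P$ at $0$. For $h=(1,1,0)$ and $y^*=(0,0,0,\frac12)$, the left side of (3.1) is at least $\frac12(u_1-1)^2+\frac12(u_2-1)^2$. However, (3.2) has no solution, because every element of $R^*$ has zero second coordinate.

EXAMPLE 4.2. Let $X=Y=\mathbb R^3$, $K=\{(0,0)\}\times\mathbb R_+$, and

$$P(x)=(x_2x_3-x_1^2,\ x_1x_2,\ x_3^2-x_2^2).$$

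Then $S_t=X\times K$ for all $t$, $r=2$, and $H$ is the $x_3$-axis. No direction is regular. The nonzero points of $H$ lie in $\Omega_{S_*}$ and have rank one. Near each of them, $q_2=x_1^3/x_3$ on $\{q_1=0\}$, and this function changes sign. By Theorem 2.3, $L=H$. Thus the tangent cone is determined, and Corollary 2.6 does not extend to $r=2$.

EXAMPLE 4.3. Let $x=(a,b,c)\in\mathbb R^3\times\mathbb R\times\mathbb R$, $K=\{0\}\times\mathbb R_+\subset\mathbb R^3\times\mathbb R$, and

$$P(x)=(ba,\ \|a\|^2-b^2).$$

Then $r=3$, $q(x)=ba$, $H=\{b=0\}$, and $\Omega_{S_*}=\{|b|<\|a\|\}$. Near a point of $H$ with $a\ne0$, the values of $q$ lie in a narrow double cone around $\pm a$. Hence $q$ is not open there, and the point is not in $L$. In particular, the right side of (2.7) is empty.

Nevertheless, $L$ is the whole $c$-axis. Fix $c$ and $\delta>0$, and let

$$Z=\{(a,b,c)\mid\|a\|=\delta/2,\ |b|\le\delta/4\}.$$

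For small $\|\eta\|_{C^2}$, the equation $\langle a,ba+\eta(a,b,c)\rangle=0$ determines a small continuous function $b(a)$ by the contraction principle. Then $b(a)a+\eta(a,b(a),c)$ is a continuous tangent field on a two-dimensional sphere, so it vanishes somewhere. By Theorem 2.2, the possible tangent cones are exactly the closed cones in $\{b=0\}$ that contain the $c$-axis.

## 5. Some further developments.

We first extend the classification for sets with nonempty interior, and then state what remains open.

### 5.1. Higher-order data and infinite-dimensional spaces.

Let $X$ and $Y$ be normed spaces, and let $e\in\operatorname{int}K$. Let $P$ now be a continuous polynomial of degree at most $p$, where $p\ge2$ and $P(0)=0$. The Minkowski functional $\mu$ of $K-e$ is Lipschitz. Put

$$g(x)=\mu(P(x)-e)-1,\qquad\varphi_\delta(h)=\limsup_{t\to0+}\ \inf_{u\in B(h,\delta)}t^{-p}g(tu),$$

$$H_p=\{h\mid\varphi_\delta(h)\le0\ \ \forall\,\delta>0\},\qquad L_p=\{0\}\cup\{h\mid\varphi_\delta(h)<0\ \ \forall\,\delta>0\}.$$

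**THEOREM 5.1.** *In this setting, $L_p\subset T_G\subset H_p$ whenever $G(x)=P(x)+o(\|x\|^p)$. If $X$ is a separable Hilbert space, every closed cone $C$ with $L_p\subset C\subset H_p$ equals $T_G$ for some such $G$ that is $C^p$ near $0$.*

*Proof.* The first assertion holds because $G(x)\in K$ is an inequality of the form $g(x)+o(\|x\|^p)\le0$.

For the second, we take $G=e+(P-e)/(1+\eta)$, where the scalar $C^p$ function $\eta$ vanishes at $0$ together with its first $p$ derivatives. Near $0$ we then have $D_G=\{g\le\eta\}$.

Let $\{h^i\}$ be a countable dense set of unit vectors of $C$. Since $h^i\in H_p$, a diagonal choice gives $u_t^i\to h^i$ with

$$\|u_t^i-h^i\|\le\tfrac12,\qquad m_i(t):=t^{-p}\max\{0,g(tu_t^i)\}\to0.$$

The function

$$b(t)=t+\sum_i2^{-i}\min\Big\{1,\sup_{0<s\le t}m_i(s)^{1/2}\Big\}$$

is nondecreasing, $b(0+)=0$, and $m_i(t)=o(b(t))$ for every $i$. Let $\kappa$ be a smooth probability density supported in $[1,2]$, and put $\beta(t)=\int b(2^\tau t)\kappa(\tau)\,d\tau$. Then $\beta$ is smooth on $(0,\infty)$, $\beta(t)\ge b(2t)$, and $t^l\beta^{(l)}(t)=O(b(4t))$ for each $l\ge0$. Hence $\eta^0(x)=\beta(\|x\|)\|x\|^p$ is $C^p$ and vanishes at $0$ with its first $p$ derivatives. For each $i$, we have $g(tu_t^i)\le\eta^0(tu_t^i)$ for small $t$.

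As in Step 5 of Theorem 2.2, cover the unit vectors outside $C$ by balls $B(h_j,\delta_j)$, each listed infinitely often, with

$$\|h_j\|=1,\qquad\delta_j<\tfrac14,\qquad B(h_j,3\delta_j)\cap C=\emptyset,\qquad\varphi_{\delta_j}(h_j)\ge0.$$

Take radial cutoffs $\psi_j$ as in that step, and put

$$\eta(x)=\eta^0(x)-\sum_j\psi_j(x/t_j)\big(\eta^0(x)+\varepsilon_jt_j^p\big).$$

Choose $\varepsilon_j>0$ and then $t_j$ so that the supports are disjoint, the $j$th term has $C^p$ norm at most $2^{-j}$, and $g>-\varepsilon_jt_j^p$ on $t_jB(h_j,\delta_j)$. We also require the $j$th support to miss the curves $t\mapsto tu_t^i$ for $i\le j$. This holds for small $t_j$. Indeed, a point $tu_t^i$ in that support would have $t\le3t_j$ and distance at least $\delta_jt_j$ from $C$, whereas $\operatorname{dist}(tu_t^i,C)=o(t)$.

The balls $t_jB(h_j,\delta_j)$ are infeasible, so $T_G\subset C$. Each curve meets only finitely many supports, so it is feasible for small $t$. Thus $h^i\in T_G$ for all $i$, and closedness gives $C\subset T_G$. □

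### 5.2. Cases not covered.

For $r\ge3$ without the index condition, Theorem 2.2 is still exact. However, it only reduces the computation of $L$ to the stability of zeros of quadratic equations, and we give no algebraic test for that property. In infinite dimensions, we have proved the realization of intermediate cones only under the assumptions of Theorem 5.1. Finally, sets $K$ that violate (2.9), which are allowed in [2, 10], are outside the scope of Theorems 2.5 and 3.2.

## Appendix. Auxiliary results.

**LEMMA A.1.** *The convex cone $S_R=A^{-1}(R)\times\operatorname{cl}(R+\operatorname{Im}A)$ is contained in $S_*$, and $S+S_R\subset S$ for every closed convex set $S\supset S_*$. If $X$ and $Y$ are finite-dimensional, the following also hold.*

1. *Every sequence $S_{t_k}$ with $t_k\to0+$ has a convergent subsequence.*
2. *Each $S\in\mathcal S$ is closed and convex, contains $S_*$, and has linear hull $X_S\times Y_0$ for some subspace $X_S\subset X$.*
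3. *If $K$ is semialgebraic, then $\mathcal S=\{S_*\}$.*

*Proof.* Let $Au\in R$ and $z=y+A\xi$ with $y\in R$. By convexity, $tAu+t^2y\in K$ for small $t$, that is, $(u-t\xi,z)\in S_t$. Since $S_*$ is closed, $S_R\subset S_*$. A cone contained in a closed convex set consists of recession directions of that set.

Statement 1 is the compactness theorem for set convergence [16, Theorem 4.18]. Limits of convex sets are closed and convex, and the form of the linear hull follows from

$$\{0\}\times(R+\operatorname{Im}A)\subset S\subset X\times Y_0.$$

In statement 3, each function $t\mapsto\operatorname{dist}(w,S_t)$ is bounded and semialgebraic, and so has a limit as $t\to0+$. □

The next lemma covers the $C^2$-cone reducible sets of [6].

**LEMMA A.2.** *Let $\dim Y<\infty$, and let $K$ coincide near $0$ with $\Xi^{-1}(M)$. Here $M$ is a closed convex cone in a finite-dimensional space, $\Xi$ is $C^2$, $\Xi(0)=0$, and $J=\Xi'(0)$ is onto. Then*

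$$S_*=\{(u,z)\mid JAu\in M,\ \ Jz+\tfrac12\Xi''(0)[Au]^2\in\operatorname{cl}(M+\operatorname{Im}JA)\}.$$

*If also $\dim X<\infty$, then $\mathcal S=\{S_*\}$.*

*Proof.* Uniformly on bounded sets,

$$\Xi(tAu+t^2z)=tJAu+t^2\big(Jz+\tfrac12\Xi''(0)[Au]^2\big)+o(t^2).$$

Hence every limit of points of $S_{t_k}$, $t_k\to0+$, lies in the stated set.

Conversely, let $JAu\in M$ and $Jz+\frac12\Xi''(0)[Au]^2=y+JA\xi$ with $y\in M$. Then

$$\Xi(tA(u-t\xi)+t^2z)=tJAu+t^2y+o(t^2).$$

Since $\Xi$ is a submersion at $0$, a change of $z$ by $o(1)$ removes the remainder. Thus $(u,z)\in S_*$. Such points are dense in the stated set because $J$ is onto. □

The last two lemmas are known.

**LEMMA A.3** (see [1, Chapter 20]). *Let $q:\mathbb R^n\to\mathbb R^c$ be a homogeneous quadratic mapping, $c\ge1$. If every form $\langle\lambda,q(\cdot)\rangle$, $\lambda\ne0$, has at least $c$ negative eigenvalues, then $q$ has a zero at which its derivative is onto.*

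**LEMMA A.4** (see [7]). *If two quadratic forms on $\mathbb R^n$, $n\ge3$, have no common zero other than $0$, then some linear combination of them is positive definite.*
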